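# Exact Classification with One Hidden Layer Is Undecidable Beyond the Plane

Claude

*Autonomous unpublished manuscript*

We ask when a two-layer network of McCulloch–Pitts units, with any finite number of hidden units, can classify a given input domain without error. The domain and the classes are bounded and are described by polynomial inequalities. In $\mathbb R^2$ we give an algorithm which answers the question. In $\mathbb R^3$ we prove that no algorithm does so, even for one fixed polyhedral classification. If errors on a null set are ignored, the question is undecidable in $\mathbb R^4$, where the fixed classification can be the exclusive-or of two half-spaces. In these settings the realisable sets have no effective characterisation, and the number of hidden units they require has no computable bound.

## 1. INTRODUCTION

Let $f(s)=1$ for $s\ge 0$ and $f(s)=0$ for $s<0$. A two-layer network of McCulloch–Pitts units [1] classifies an input $\mathbf x\in\mathbb R^n$ by the sign of

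$$g(\mathbf x)=\sum_{i=1}^m a_i f(\mathbf w_i\cdot \mathbf x+b_i).$$

We write $F_n$ for the space of all such functions, with $m$ arbitrary. Suppose that the inputs range over a domain $C$ and that a subset $S\subset C$ is to be accepted. Is there a $g\in F_n$ which is positive on $S$ and negative on $C\setminus S$? A three-layer network can form any Boolean combination of half-spaces, so when $S$ is cut out of $C$ by such a combination we are asking whether the second hidden layer can be dispensed with.

If the two classes are disjoint compact sets, the approximation theorems of [2, 3] show that the answer is yes (Li [4]). The difficulty arises when the classes touch. Gibson and Cowan [5] and Zwietering *et al.* [6] gave examples and conditions for this case. Gibson [7] introduced realisability relative to a domain $C$ and showed that it depends only on a neighbourhood of the boundary of $S$. He deduced a geometrical characterisation of the bounded realisable polygonal sets in general position. He also showed that this characterisation fails in $\mathbb R^3$, and asked what can be said in higher dimensions, a question pursued in [8]. Brightwell *et al.* [9] found a non-local obstruction, the "critical cycle", and Mayoraz [10] proved that recognising realisable polyhedral regions is NP-hard in general. Khalife *et al.* [11] treat the related problem of representing a given step function exactly.

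In this paper we determine the dimensions in which the question is decidable for semialgebraic domains. For classification with no errors at all, it is decidable in the plane and undecidable from dimension three onwards. For classification almost everywhere, it is decidable in the plane and undecidable from dimension four onwards. Networks with feedback are known to simulate Turing machines [12], but we know of no earlier undecidability result for feed-forward McCulloch–Pitts networks. In our construction the domain carries out the computation. Its shape is such that each hidden unit of large weight forces the presence of another, with nearly twice the weight, whose position encodes the next step. A finite network exists precisely when the computation halts.

## 2. A LOCAL CRITERION AND THE PLANAR CASE

**Definition 1.** Two sets $A,B\subset\mathbb R^n$ are *separable* if some $g\in F_n$ is positive on $A$ and negative on $B$. A set $S\subset C$ is *strictly realisable in* $C$ if $S$ and $C\setminus S$ are separable. It is *realisable in* $C$ if they become separable after a set of Lebesgue measure zero is removed.

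Both notions of realisability are considered in [7]. A *semialgebraic* set will mean a set given by a Boolean combination of polynomial inequalities with integer coefficients. We use Tarski's theorem freely: first-order sentences about the ordered field $\mathbb R$ are decidable, and a set defined by a first-order formula has a computable semialgebraic description. For this, and for the elementary dimension theory of semialgebraic sets, see [13].

Our main result refers to the two fixed sets

$$P=\{(x,y,z)\mid x>-1,\ z\notin\{0,1\}\}\cup\{(x,y,z)\mid x<-1,\ z\in\{0,1\}\},$$

$$Q=\{(x,y,z,w)\mid (x+1)w>0\}.$$

**Theorem 2.**

(i) *There are algorithms which, given bounded semialgebraic sets $S\subset C\subset\mathbb R^2$, decide whether $S$ is strictly realisable in $C$ and whether it is realisable in $C$.*

(ii) *No algorithm decides, given a compact semialgebraic set $C\subset\mathbb R^3$, whether $P\cap C$ is strictly realisable in $C$.*

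(iii) *No algorithm decides, given a compact semialgebraic set $C\subset\mathbb R^4$ which is the closure of its interior, whether $Q\cap C$ is realisable in $C$.*

All three parts use a criterion for separability which is valid for arbitrary bounded sets. We establish this first.

A *flat* is a nonempty proper affine subspace $E\subset\mathbb R^n$. For $\mathbf x\notin E$, let $d_E(\mathbf x)$ be the unit vector pointing to $\mathbf x$ from the nearest point of $E$. For $\mathbf x\in E$, put $d_E(\mathbf x)=\mathbf 0$. If a vector $\mathbf v$ is not parallel to $E$, let $\pi_E\mathbf v$ be its component orthogonal to $E$, scaled to unit length. The zero vector counts as parallel to every flat, and $\operatorname{sgn}0=0$.

**Definition 3.** A function $\phi$ on the range of $d_E$ is *admissible* if it is bounded and Borel and $\phi(-\mathbf v)=-\phi(\mathbf v)$ for unit vectors $\mathbf v$. The value $\phi(\mathbf 0)$ is arbitrary.

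Let $\mathcal E$ be a finite set of flats. An *approach to $\mathbf p$ from $A$* is a family $\alpha=(\alpha_E)_{E\in\mathcal E}$ of the form $\alpha_E=\lim d_E(\mathbf x_k)$, where $\mathbf x_k\in A$ and $\mathbf x_k\to\mathbf p$. Constant sequences are allowed. Given admissible functions $\phi_E$, the *value* of the approach is

$$G_{\mathbf p}(\alpha)=\sum_{E\in\mathcal E,\ E\ni\mathbf p}\phi_E(\alpha_E).$$

**Lemma 4.** *If $\phi$ is admissible and continuous, then $\phi\circ d_E$ is a uniform limit on $\mathbb R^n$ of members of $F_n$.*

*Proof.* For an affine function $\ell$, both $\operatorname{sgn}\ell=f(\ell)-f(-\ell)$ and the indicator $f(\ell)+f(-\ell)-1$ of $\{\ell=0\}$ belong to $F_n$. This settles the case where $E$ is a hyperplane.

Otherwise take $k$ hyperplanes which contain $E$ and are in general position subject to this. A point outside $E$ lies on fewer than $n$ of them, so the mean of their indicators tends uniformly to the indicator of $E$. We may therefore assume that $\phi(\mathbf 0)=0$, and also that $\mathbf 0\in E$.

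Let $\boldsymbol\xi$ be a standard Gaussian vector in $E^\perp$, and let $\mathbf a\in E^\perp$ and $s\in\mathbb R$. The expectation of $\operatorname{sgn}((\boldsymbol\xi+s\mathbf a)\cdot\mathbf x)$ is

$$\operatorname{erf}\big(s\,\mathbf a\cdot d_E(\mathbf x)/\sqrt2\big).$$

Empirical frequencies of half-spaces converge uniformly to their probabilities [14], so this function lies in the uniform closure of $F_n$. Its Taylor coefficients in $s$ therefore lie there too, and they include nonzero multiples of all odd powers of $\mathbf a\cdot d_E(\mathbf x)$. These powers span the odd polynomials in $d_E(\mathbf x)$, and odd polynomials are dense among the odd continuous functions on a sphere. ∎

**Proposition 5.** *Bounded sets $A,B\subset\mathbb R^n$ are separable if and only if there are a finite set $\mathcal E$ of flats and admissible functions $\phi_E$ such that*

$$G_{\mathbf p}(\alpha)>G_{\mathbf p}(\beta)\tag{2.1}$$

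*whenever $\alpha$ is an approach from $A$ and $\beta$ is an approach from $B$ to the same point $\mathbf p$.*

This develops the localisation principle of [7, Proposition 5], and the duality argument follows Cybenko [3]. Its usefulness lies in the fact that the $\phi_E$ need not be continuous, so that one direction can be adjusted without affecting its neighbours.

*Proof.* Every $g\in F_n$ can be written as a constant plus $\sum\phi_E\circ d_E$, summed over the hyperplanes of its units. If $g$ separates $A$ and $B$, then these functions satisfy (2.1).

Conversely, assume (2.1). The pairs $(\mathbf p,\alpha)$, where $\alpha$ is an approach to $\mathbf p$ from $A$, form a compact metric space $K_A$. Define $K_B$ in the same way. Let $K$ be their disjoint union, and let $\eta=1$ on $K_A$ and $\eta=-1$ on $K_B$. Consider the linear space of functions

$$\eta\cdot\Big(h(\mathbf p)+\sum_{E\in\mathcal E}\psi_E(\alpha_E)\Big)\tag{2.2}$$

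on $K$, where $h$ is continuous and each $\psi_E$ is admissible and continuous. If one of them is positive on $K$, it is bounded away from zero. Approximating $h$ uniformly by [2], and the other terms by Lemma 4, we obtain a member of $F_n$ which separates $A$ and $B$.

Suppose that none is positive. By the Hahn–Banach and Riesz theorems, there is a nonzero positive measure on $K$ which annihilates every function (2.2). Call its two parts $\mu_A$ and $\mu_B$. Varying $h$ shows that they have the same image $\nu\ne0$ under $(\mathbf p,\alpha)\mapsto\mathbf p$.

Varying $\psi_E$ shows that the image of $\mu_A-\mu_B$ under $(\mathbf p,\alpha)\mapsto\alpha_E$ is invariant under $\mathbf v\mapsto-\mathbf v$ and has no mass at $\mathbf 0$. It therefore annihilates every admissible function, continuous or not. Hence $G=\sum_{E\in\mathcal E}\phi_E(\alpha_E)$ has the same integral against $\mu_A$ and $\mu_B$.

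Now disintegrate both measures over $\nu$. A flat which misses $\mathbf p$ contributes the same term to $G$ for every approach to $\mathbf p$. By (2.1), the conditional mean of $G$ under $\mu_A$ therefore exceeds that under $\mu_B$ for $\nu$-almost every $\mathbf p$. This is a contradiction. ∎

*Proof of Theorem 2(i).* It suffices to decide separability of disjoint bounded semialgebraic sets $A,B\subset\mathbb R^2$. Indeed, $S$ is realisable in $C$ if and only if the interiors of $S$ and $C\setminus S$ are separable. One direction holds because the boundaries are null. For the other, replace $f$ by $(1+\operatorname{sgn})/2$ in a realising network. Its value at any point is then the mean of its values at two opposite nearby points lying on none of its lines, so it has the correct sign throughout both interiors.

Let $\Delta$ be the union of the boundaries of $A$ and $B$, and let $Z=\bar A\cap\bar B\subset\Delta$. These sets have dimension at most one. Call $\mathbf p\in Z$ *plain* if some open disc about $\mathbf p$ splits into a diameter and two open half-discs, each of which lies in $A$, lies in $B$, or misses both. Call the other points of $Z$ *singular*.

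On any line, all but finitely many points of $Z$ are plain. If $A$ and $B$ are separable, then $Z$ lies in the union of the lines of the network, so there are only finitely many singular points. We test this, and reject if it fails.

Let $\mathcal L$ consist of the lines which contain a segment of $Z$, together with the tangent lines to the branches of $\Delta$ at singular points. Let $\mathcal V$ consist of the singular points and the points of $Z$ lying on two lines of $\mathcal L$. Both sets are finite and first-order definable, so they can be computed. Take approaches relative to $\mathcal L\cup\mathcal V$, and write $R_{\mathbf p}(\alpha)=\sum\phi_L(\alpha_L)$, summed over the lines $L\in\mathcal L$ through $\mathbf p$.

We claim that $A$ and $B$ are separable if and only if there are admissible $\phi_L$, for $L\in\mathcal L$, and numbers $c_{\mathbf p}$, for $\mathbf p\in\mathcal V$, such that:

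(a) At each $\mathbf p\in Z\setminus\mathcal V$, the function $R_{\mathbf p}$ is larger on approaches from $A$ than on approaches from $B$.

(b) For each $\mathbf p\in\mathcal V$ and each unit vector $\mathbf v$, there is a number $e$ with the following property. On approaches to $\mathbf p$ with $\alpha_{\mathbf p}=\pm\mathbf v$, the quantity $c_{\mathbf p}\pm e+R_{\mathbf p}(\alpha)$ is positive if $\alpha$ is from $A$ and negative if $\alpha$ is from $B$.

Each $\phi_L$ is specified by two real numbers. The condition is therefore a first-order sentence, and the claim will complete the proof.

Suppose that (a) and (b) hold. Only finitely many systems of inequalities occur in (b), each on a semialgebraic set of directions. Choose one solution $e$ of each system, use these to define $\phi_{\mathbf p}(\mathbf v)$ on a half-open semicircle, and extend oddly. Make $\phi_{\mathbf p}(\mathbf 0)$ large and positive if $\mathbf p\in A$, and large and negative otherwise. Then Proposition 5 applies.

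Conversely, let $g=c+\sum\phi_L\circ d_L$ separate $A$ and $B$, where $\phi_L=0$ if $L$ is not a line of the network. Keep these $\phi_L$ for $L\in\mathcal L$. A point $\mathbf p\in Z\setminus\mathcal V$ is plain, and (a) follows by examining $g$ near a point of its diameter which lies on no other line of the network.

For (b), let $c_{\mathbf p}$ be $c$ plus the terms at $\mathbf p$ of the lines which miss $\mathbf p$. Let $e=\sum\phi_L(\pi_L\mathbf v)$, summed over the lines $L\notin\mathcal L$ which pass through $\mathbf p$ and are not parallel to $\mathbf v$. If $\mathbf p+\mathbb R\mathbf v\in\mathcal L$, the quantity in (b) is the eventual value of $g$ along a sequence defining $\alpha$. Otherwise $\alpha_{\mathbf p}$ is not tangent to $\Delta$, so a small open sector about this direction lies wholly in the class from which $\alpha$ comes. The quantity is then the mean of the values of $g$ on the two sides of the central ray. In both cases it has the required sign. ∎

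## 3. DOMAINS IN $\mathbb R^3$ AND $\mathbb R^4$

The following example shows how curvature can force a particular hidden unit.

**Example 6.** Two segments which cross at the origin, with the origin removed, are not separable, since every $g\in F_2$ has the same mean on all generic pairs of opposite points near the origin, provided that neither segment lies on a line of the network. Now bend one of them, taking

$$A=\{(x,x^2)\mid 0<|x|\le\tfrac12\},\qquad B=\{(x,y)\mid 2|x|<|y|\le1\}.$$

These sets are separated by $2\operatorname{sgn}y-\operatorname{sgn}(y-x)-\operatorname{sgn}(y+x)-1$. The same comparison of means shows that every separating network has a unit on the tangent line $y=0$, because this is the only line through the origin which has both ends of $A$ on one side near the origin.

We shall arrange for such forced units to follow the orbit of a map of the interval $I=(-1/100,\,1/100)$.

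**Lemma 7.** *No algorithm decides, given an open semialgebraic set $U\subset I$ containing $0$ and an analytic semialgebraic map $\theta:U\to I$, whether the orbit $t_0=0$, $t_{i+1}=\theta(t_i)$ leaves $U$. This remains so under the promise that an orbit which leaves $U$ lands outside $\bar U$.*

*Proof.* Let $\rho_0,\dots,\rho_{m-1}$ be positive rationals such that $N\mapsto\rho_{N\bmod m}N$ maps the positive integers to themselves. Conway [15] proved that it is undecidable, given these numbers and $N_0$, whether the orbit of $N_0$ contains 1. We simulate this map by storing $N$ in both the integer and the fractional part of a real number, an idea taken from Kurganskyy *et al.* [16]. Put

$$\theta_0(s)=\begin{cases}-N_0,&-\tfrac34<s<-\tfrac14,\\ -s-1/s,&s<-\tfrac32,\\ s-m,&s>m,\\ -\rho_i/(s-i),&i<s<i+1,\quad 0\le i<m.\end{cases}$$

For $N\ge2$ and $i=N\bmod m$, the point $-N$ is sent to $N+1/N$, from there by subtractions to $i+1/N$, and then to $-\rho_iN$. Thus the orbit of $-\frac12$ leaves the domain of $\theta_0$ precisely when the orbit of $N_0$ contains 1. It does so at $-1$, which is outside the closure of the domain. Finally, conjugate $\theta_0$ by the bijection from $\mathbb R$ to $I$ given by

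$$s\mapsto\frac{s+\frac12}{100\sqrt{1+(s+\frac12)^2}}.\qquad∎$$

### The domain

Fix $U$ and $\theta$ as in Lemma 7. Identify the plane $\Pi=\{z=0\}$ with $\mathbb R^2$, and call vectors parallel to it *horizontal*. A prime will denote reflection in the plane $z=\frac12$, so that $\Pi'=\{z=1\}$.

For $t\in I$ put

$$\sigma=1+t^2-\sqrt{(1+t^2)^2-t},\qquad \mathbf p(t)=(t,1+t^2),\qquad \mathbf r(t)=(\sigma^2,\sigma).$$

Then $|\sigma|\le|t|$. The line $L(t)\subset\Pi$ with equation $x=2\sigma y-\sigma^2$ is tangent to the parabola $x=y^2$ at $\mathbf r(t)$, and it passes through $\mathbf p(t)$.

For $t\in U$ let $H(t)$ be the plane

$$y=1+2tx-t^2+k(t)z,$$

where $k(t)$ is chosen so that $H(t)$ contains $\mathbf r(\theta(t))'$. The function $k$ is analytic and semialgebraic, and $|k|<2$. The line $H(t)\cap\Pi$ is tangent to $y=1+x^2$ at $\mathbf p(t)$. The line $T(t)=H(t)'\cap\Pi$ has slope $2t$ and passes through $\mathbf r(\theta(t))$.

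We also need the points

$$\mathbf q_1=(-2,-3),\quad \mathbf q_2=(-3,-3),\quad \mathbf q_3=(-3,-1),\quad \mathbf q_4=(-2,-1),\quad \mathbf q_5=\mathbf p(0).$$

For $1\le j\le4$, let $M_j$ be the line through $\mathbf q_j$ and $\mathbf q_{j+1}$. Let $M_0\subset\Pi$ be the line $x=-2$.

We now define seven pairs $(X,Y)$ of compact sets.

- **The emitter.** With $\mu=1+(dk/dx)^2$, the set $X$ is the closure of the surface
$$y=1+x^2+k(x)z+\mu(x)z^2,\qquad x\in U,\quad |z|\le 1/(100\mu(x)).$$
The set $Y\subset\Pi$ is the square $|x|,|y-1|\le\frac1{10}$.

- **The receiver.** Here $X=\{|y|\le\frac1{10},\ (x-y^2)^2\le z\le\frac1{100}\}$, and $Y=X\cap\Pi$ is an arc of the parabola $x=y^2$.

- **The doubler.** The set $Y\subset\Pi$ is the square $|x-1|,|y|\le\frac1{10}$, and $X=Y\times[-\frac1{10},0]$.

- **The four primers.** For $1\le j\le4$, the set $X$ consists of the points $\mathbf x=(x,y,z)$ such that
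$$\|\mathbf x-\mathbf q_j\|\le\tfrac1{10},\qquad \operatorname{dist}(\mathbf x,M_{j-1})\le\tfrac12\|\mathbf x-\mathbf q_j\|,\qquad |z|\ge\|\mathbf x-\mathbf q_j\|^4.$$
The set $Y$ is the part within distance $\frac1{10}$ of $\mathbf q_j$ of a unit circle in $\Pi$ tangent to $M_j$ at $\mathbf q_j$.

In each pair, $X\cap\Pi\subset Y\subset\Pi$ and $X\setminus\Pi$ is dense in $X$. Let $C$ be the union of all these sets and their reflections. It is compact and semialgebraic, and a description of it can be computed from $\theta$.

Put $A=P\cap C$ and $B=C\setminus P$. In the first three pairs $X\setminus\Pi\subset A$ and $Y\subset B$. In the primers the classes are reversed. Hence $\bar A\cap\bar B=Z\cup Z'$, where $Z$ consists of the points $\mathbf p(t)$ with $t\in\bar U$, the receiver arc, the doubler square, and $\mathbf q_1,\dots,\mathbf q_4$.

We record two geometrical facts.

*Convexity.* For $t\in U$, the amount by which $y$ on the emitter surface exceeds $y$ on $H(t)$ is

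$$(x-t)^2+(k(x)-k(t))z+\mu(x)z^2.$$

By the choice of $\mu$, its quadratic part at $(x,z)=(t,0)$ is positive definite. So $H(t)$ is tangent to the surface at $\mathbf p(t)$, and all other nearby points of the surface lie strictly on one side of it.

*Incidences.* For $|x|,|y|\le4$, the lines $L(t)$, $H(t)\cap\Pi$ and $T(t)$ stay at distance less than $\frac1{10}$ from the lines $x=0$, $y=1$ and $y=0$ respectively. Substitution in the equations of the two parabolas then gives the following complete list.

- $L(t)$ meets $Z$ at $\mathbf r(t)$ and, if $t\in\bar U$, at $\mathbf p(t)$.
- $H(t)$ meets $Z$ at $\mathbf p(t)$.
- $T(t)$ meets $Z$ at $\mathbf r(\theta(t))$ and in a segment which crosses the interior of the doubler square.
- For $1\le j\le4$, $M_j$ meets $Z$ at $\mathbf q_j$ and $\mathbf q_{j+1}$.

Also, $L(t)$ meets $\mathbf p(I)$ only at $\mathbf p(t)$, so the map $\mathbf r$ is injective.

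### A network forces the orbit to end

Let $\mathcal H$ be a finite set of planes $H=\{\ell_H=0\}$, not including $\Pi$ or $\Pi'$. Call a point *generic* if it lies on none of them. For a suitable $\mathcal H$, any member of $F_3$ agrees at generic points with a function

$$g=u+\chi(z),\qquad u=c+\sum_{H\in\mathcal H}a_H\operatorname{sgn}\ell_H,\tag{3.1}$$

where $\chi$ is locally constant on $\mathbb R\setminus\{0,1\}$. We put $a_H=0$ for $H\notin\mathcal H$.

**Lemma 8.** *Suppose that a function (3.1) is positive at the generic points of $A$ and negative at the generic points of $B$. Then the orbit of $0$ leaves $U$ after at most $|\mathcal H|$ steps.*

*Proof.* Let $\lambda$ be the largest of the four numbers $\chi(0\pm)-\chi(0)$ and $\chi(1\pm)-\chi(1)$. Comparing a generic point of the doubler square with a point just below it shows that $\lambda>0$. When working near $\Pi$ we move the constant $\chi(0)$ into $u$. Then $g=u$ on $\Pi$, and $g\le u+\lambda$ nearby. We do likewise near $\Pi'$.

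We use one observation repeatedly. Let two generic points tend to a point $\mathbf o$ from opposite directions $\pm\mathbf v$. Eventually they lie on opposite sides of every plane of $\mathcal H$ which contains $\mathbf o$ but not the line $\mathbf o+\mathbb R\mathbf v$. The mean of $u$ at the two points is therefore $u(\mathbf o)$ plus the mean contribution of the planes which contain this line.

For a line $L\subset\Pi$ with horizontal unit normal $\mathbf n$, put

$$J(L)=\Big|\sum_{H\supset L}a_H\operatorname{sgn}(\nabla\ell_H\cdot\mathbf n)\Big|,$$

and define $J$ in the same way for lines in $\Pi'$. If $L=\mathbf o+\mathbb R\mathbf v$ and the two points lie in $\Pi$ on the same side of $L$, the mean is $u(\mathbf o)+J(L)$ for one side and $u(\mathbf o)-J(L)$ for the other. In what follows $\varepsilon>0$ is sufficiently small.

*The primers.* By symmetry we may assume that $\lambda$ is attained at $\Pi$, on the side to which the vertical unit vector $\mathbf e$ points. Let $\mathbf v$ be a unit vector along $M_{j-1}$, and let $\mathbf n$ be either of its horizontal normals. The points

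$$\mathbf q_j\pm\varepsilon\mathbf v+\varepsilon^2\mathbf n+\varepsilon^3\mathbf e$$

are generic and belong to $B$, and $g=u+\lambda$ at them. A suitable choice of $\mathbf n$ gives $u(\mathbf q_j)+J(M_{j-1})+\lambda<0$. Points of the circular arc on either side of $\mathbf q_j$ give $u(\mathbf q_j)+J(M_j)>0$. Hence $J(M_j)>J(M_{j-1})+\lambda$, and so

$$J(M_4)>4\lambda.\tag{3.2}$$

*The emitter.* Let $t\in U$, and let $L\subset\Pi$ be any line through $\mathbf p=\mathbf p(t)$. The emitter square lies in $B$, so $u(\mathbf p)+J(L)<0$.

Choose a line in $H(t)$ through $\mathbf p$ which lies neither in $\Pi$ nor in any other plane of $\mathcal H$. Points of the emitter surface tending to $\mathbf p$ in the two directions of this line are generic, belong to $A$, and lie on the same side of $H(t)$. Thus $u(\mathbf p)+|a_{H(t)}|+\lambda>0$, and so

$$|a_{H(t)}|>J(L)-\lambda.\tag{3.3}$$

*The doubler and the receiver.* Let $H=H(t)'$, $T=T(t)$ and $\mathbf r=\mathbf r(\theta(t))$. Choose $\mathbf b\in T$ in the interior of the doubler square. Since the square lies in $B$, taking means gives $u(\mathbf b)<0$.

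Let $\mathbf v$ point along $T$, let $\mathbf h$ be parallel to $H$ with $z$-component 1, and let $\mathbf n$ be a horizontal normal to $T$, pointing to a side on which $a_H\operatorname{sgn}\ell_H=-|a_H|$. For $\mathbf o\in T$ and $s\in\{-1,1\}$, the two points

$$\mathbf o\pm\varepsilon^2\mathbf v+s\varepsilon^3\mathbf h+\varepsilon^4\mathbf n$$

are generic. The mean of $u$ at them is $u(\mathbf o)+s\gamma-|a_H|$, where $\gamma$ comes from the other planes containing $T$ and does not depend on $\mathbf o$ or $s$.

Both points lie in $A$ when $(\mathbf o,s)=(\mathbf b,-1)$. They also lie in $A$ when $(\mathbf o,s)=(\mathbf r,1)$, since then $z=\varepsilon^3$ while $(x-y^2)^2=O(\varepsilon^4)$. Therefore

$$u(\mathbf b)-\gamma-|a_H|>-\lambda,\qquad u(\mathbf r)+\gamma-|a_H|>-\lambda.$$

Adding gives $u(\mathbf r)>2|a_H|-2\lambda$. The receiver arc lies in $B$ and has tangent $L(\theta(t))$ at $\mathbf r$, so $u(\mathbf r)-J(L(\theta(t)))<0$. Hence

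$$J(L(\theta(t)))>2|a_{H(t)'}|-2\lambda.\tag{3.4}$$

*Iteration.* Inequalities (3.3) and (3.4) also hold after reflection. Put $J_0=J(M_4)$. For $i\ge1$, let $J_i=J(L(t_i)')$ if $i$ is odd and $J_i=J(L(t_i))$ if $i$ is even. Whenever $t_i\in U$ we obtain

$$J_{i+1}-4\lambda>2(J_i-4\lambda).$$

By (3.2), an orbit remaining in $U$ would make $J_i$ unbounded, whereas $J_i\le\sum|a_H|$. So the orbit leaves $U$, say at $t_N$, and $t_0,\dots,t_N$ are distinct. By (3.3), for each $i<N$ one of $H(t_i)$ and $H(t_i)'$ has a coefficient of modulus greater than $3\lambda$. These planes are distinct, because their horizontal sections have distinct slopes. Thus $N\le|\mathcal H|$. ∎

The inequalities obtained from the primers are of the kind which form the critical cycles of [9]. The additional ingredients here are the gain by a factor of two, and the use of curves to make one fixed piece of the domain serve at every step.

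### A finite orbit yields a network

**Lemma 9.** *If the orbit of $0$ leaves $U$, then $A$ and $B$ are separable.*

*Proof.* Let the orbit be $t_0,\dots,t_N$, with $t_N\notin\bar U$. Put $c_i=2^{i+3}$ and $L_0=M_4$, and write

$$\mathbf p_i=\mathbf p(t_i),\quad H_i=H(t_i)\qquad(0\le i<N),$$

$$\mathbf r_i=\mathbf r(t_i),\quad L_i=L(t_i),\quad T_i=T(t_{i-1})\qquad(1\le i\le N).$$

We specify admissible functions for Proposition 5. Every assignment is accompanied by its reflection, and unspecified values are zero.

1. Put $\phi_\Pi(\mathbf 0)=-1$.
2. For $1\le j\le4$, put $\phi_{M_j}=\pm2j$ on the two horizontal normals of $M_j$, positive towards the circular arc at $\mathbf q_j$. Note that $|\phi_{L_0}|\le 8=c_0$.
3. For $i\ge1$, put $\phi_{L_i}=\pm c_i$ on the two horizontal normals of $L_i$, negative towards the receiver arc.
4. Put $\phi_{H_i}=\pm c_i$ on the two normals of $H_i$, positive on the side where the emitter surface lies near $\mathbf p_i$.
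5. Put $\phi_{T_i}=\pm c_{i-1}$ on the two normals of $T_i$ which are parallel to $H_{i-1}'$, positive on the one with negative $z$-component.

For flats $D\subset E$, to *screen $E$ at $D$* will mean adding to $\phi_D$ the admissible function which equals $-\phi_E(\pi_E\mathbf v)$ if $\mathbf v$ is not parallel to $E$, and zero otherwise. If $\alpha_D$ is not parallel to $E$, then $\alpha_E=\pi_E\alpha_D$. Screening therefore cancels the term of $E$ in exactly those approaches.

Screen $H_{i-1}'$ at $T_i$. Screen $L_i$ at $\mathbf r_i$. Screen both $L_i$ and $H_i$ at $\mathbf p_i$. For $1\le j\le4$, screen $M_j$ and, if $j>1$, also $M_{j-1}$ at $\mathbf q_j$.

Finally, make $\phi_{\mathbf o}(\mathbf 0)$ large and positive for $\mathbf o=\mathbf q_1,\dots,\mathbf q_4$, which lie in $A$. Make it large and negative for the points $\mathbf p_i$ and $\mathbf r_i$, which lie in $B$. This takes care of constant sequences at these points, and we ignore such sequences below.

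Let $\psi_i$ be the combined term of $T_i$ and $H_{i-1}'$ in an approach to a point of $T_i$. It vanishes if $\alpha_{T_i}$ is horizontal or zero, and in particular for approaches within $\Pi$. It is nonnegative for approaches from $z<0$. In all cases $\psi_i\ge-2c_{i-1}=-c_i$.

We claim that the values of approaches to points of $Z$ obey the following bounds.

| Point | From $A$ | From $B$ |
|---|---|---|
| $\mathbf q_j$, $1\le j\le4$ | $\ge 2j-1$ | $\le 2j-2$ |
| $\mathbf p_i$, $0\le i<N$ | $\ge c_i$ | $\le c_i-1$ |
| $\mathbf r_i$, $1\le i\le N$ | $\ge -c_i$ | $\le -c_i-1$ |
| any other point | $\ge 0$ | $\le -1$ |

The list of incidences identifies the flats which pass through each point.

*At $\mathbf q_j$.* An approach from $A$ runs along the circular arc. The line $M_j$ contributes $2j$, the plane $\Pi$ contributes $-1$, and any term of $M_{j-1}$ is cancelled. An approach from $B$ has direction within $30^\circ$ of $M_{j-1}$, while $M_j$ makes an angle of at least $45^\circ$ with that line. The term of $M_j$ is therefore cancelled, leaving at most $2j-2$.

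*At $\mathbf p_i$.* No nonzero vector is parallel to both $L_i$ and $H_i$, so at most one of their terms survives. An approach from $A$ is tangent to $H_i$ on its positive side and is not within $\Pi$, so its value is $c_i$. An approach from $B$ is within $\Pi$, so its value is at most $c_i-1$.

*At $\mathbf r_i$.* An approach from $B$ runs along the receiver arc and has value $-c_i-1$. Consider an approach from $A$. If its direction is parallel to $L_i$, then $\alpha_{T_i}$ is horizontal, so $\psi_i=0$ and the value is at least $-c_i$. Otherwise the term of $L_i$ is cancelled, and the value is $\psi_i\ge-c_i$.

*Elsewhere.* At a point of the doubler square, the only terms are that of $\Pi$ and some of the $\psi_i$. Each $\psi_i$ is nonnegative from $A$ and zero from $B$. At the remaining points of $Z$ only $\Pi$ contributes.

This proves the claim. The same bounds hold on $Z'$ by symmetry, and Proposition 5 applies. ∎

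*Proof of Theorem 2(ii).* By Lemmas 8 and 9, $P\cap C$ is strictly realisable in $C$ if and only if the orbit of 0 leaves $U$. Now apply Lemma 7. ∎

*Proof of Theorem 2(iii).* Identify $\mathbb R^3$ with the hyperplane $W=\{w=0\}$ of $\mathbb R^4$. For each pair $(X,Y)$, including the reflected pairs, put

$$X^*=\{(\mathbf x,w)\mid \operatorname{dist}(\mathbf x,X)\le w\le\tfrac1{100}\},\qquad Y^*=\{(\mathbf x,w)\mid \operatorname{dist}(\mathbf x,Y)\le -w\le\tfrac1{100}\}.$$

The union $C^*$ of these sets is compact and semialgebraic, and is the closure of its interior. Let $A^*=Q\cap C^*$ and $B^*=C^*\setminus(Q\cup W)$. Then $X^*\setminus W$ has the same class as $X\setminus(\Pi\cup\Pi')$, and $Y^*\setminus W$ has the same class as $Y$. The closures of $A^*$ and $B^*$ meet in $Z\cup Z'$. We show that $A^*$ is realisable in $C^*$ if and only if the orbit of 0 leaves $U$.

Suppose that $g\in F_4$ realises it. Choose $\mathbf e=(\mathbf e_0,1)$, with $\|\mathbf e_0\|<1$, parallel to none of the hyperplanes of $g$. For $\mathbf x\in W$, let $g_0(\mathbf x)$ be the limit as $\varepsilon\downarrow0$ of $g(\mathbf x-\varepsilon\mathbf e)$ if $\mathbf x\in\Pi\cup\Pi'$, and of $g(\mathbf x+\varepsilon\mathbf e)$ otherwise.

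For $\mathbf x\in C$, these displaced points are interior to the corresponding class and lie on no hyperplane of $g$. Hence $g_0$ is positive on $A$ and negative on $B$. Let $\mathcal H$ consist of the planes, other than $\Pi$ and $\Pi'$, in which hyperplanes of $g$ cut $W$. At generic points $g_0$ has the form (3.1), so the orbit leaves $U$ by Lemma 8.

Conversely, suppose that the orbit leaves $U$. Take the flats and functions of Lemma 9, omitting $\Pi$ and $\Pi'$, and add $W$ with $\phi_W=\frac12\operatorname{sgn}w$. The function of each retained flat $E$ must be extended to directions with $w$-component $\omega\ne0$. On these put $\phi_E=\kappa_E\operatorname{sgn}\omega$, where

$$\kappa_{M_j}=-2j,\qquad \kappa_{\mathbf q_j}=-\kappa\qquad(1\le j\le4),$$

with the same values for their reflections, and $\kappa_E=\kappa$ for all other retained flats. Here $\kappa$ is a large constant.

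Let $\alpha^*$ be an approach to a point $\mathbf o\in Z$, given by points $(\mathbf x_k,w_k)$ of one set $X^*\setminus W$ or $Y^*\setminus W$. Choose points of $X\setminus\Pi$ or $Y$, respectively, within $2|w_k|$ of $\mathbf x_k$. A subsequence of these gives an approach $\alpha$ in $\mathbb R^3$ from the corresponding class.

Call a retained flat $E$ through $\mathbf o$ *tilted* if $\alpha^*_E$ has nonzero $w$-component. If $E$ is not tilted, then $w_k=o(\operatorname{dist}(\mathbf x_k,E))$, and so $\alpha^*_E=\alpha_E$. There are three cases.

*No flat is tilted.* The term of $W$ is the old term of $\Pi$ plus $\frac12$. Thus the bounds of Lemma 9 hold with $\frac12$ added.

*Some flats are tilted, all of them among the $M_j$.* Let $M_j$ be tilted. Then $\mathbf o$ is $\mathbf q_j$ or $\mathbf q_{j+1}$, and is itself an untilted flat. Hence

$$\operatorname{dist}(\mathbf x_k,M_j)=O(|w_k|)=o(\|\mathbf x_k-\mathbf o\|),$$

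so $\alpha_{\mathbf o}$ is parallel to $M_j$. For such approaches Lemma 9 used only the bound $|\phi_{M_j}|\le2j$, except along the circular arc at $\mathbf q_j$, where it used the value $2j$. Along that arc $w_k<0$, so the value is again $2j$. The bounds of Lemma 9 therefore hold with $\frac12$ added.

*Some flat other than the $M_j$ is tilted.* Every such flat contributes $+\kappa$ if the approach is from $A^*$, and $-\kappa$ if it is from $B^*$. The other terms are bounded independently of $\kappa$. For large $\kappa$ the same bounds therefore hold.

The argument for $Z'$ is symmetric. By Proposition 5, $A^*$ and $B^*$ are separable. Since $W$ is null, $A^*$ is realisable in $C^*$. Lemma 7 completes the proof. ∎

*Remark.* Part (ii) extends to every $n\ge3$ by regarding $\mathbb R^3$ as a subspace of $\mathbb R^n$. Part (iii) extends to every $n\ge4$ by taking the product of $C^*$ with a cube and applying Fubini's theorem.

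**Corollary 10.** *In each of parts (ii) and (iii) of Theorem 2, the negative instances are not recursively enumerable, and the least number of hidden units needed for a positive instance is not bounded by any computable function of the length of its description.*

*Proof.* For fixed $m$, the existence of a suitable network with $m$ units is a first-order sentence. In the almost-everywhere case, the sentence says that the misclassified set has empty interior. Hence the positive instances are recursively enumerable. An enumeration of the negative instances, or a computable bound on $m$, would therefore give a decision procedure. ∎

## 4. DISCUSSION

Earlier work sought to describe realisable sets by excluding configurations such as inconsistent hyperplanes, bow ties and critical cycles [5–9]. Corollary 10 sets a limit on this programme. For semialgebraic domains in the dimensions stated, no list of obstructions can be complete if it can be enumerated and each of its members can be recognised by an algorithm. In the plane, by contrast, the proof of Theorem 2(i) identifies the finitely many lines and points which matter, and needs no assumption of general position.

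The results also bear on the cost of removing a hidden layer. Gibson [7] gave planar sets for which a three-layer network of fixed size suffices while two-layer networks must be arbitrarily large. The set $Q$ is formed, up to a null set, by a three-layer network with two units in each hidden layer. On the domain $C^*$, Lemma 8 shows that an equivalent two-layer network needs at least one unit for every step of the orbit, so the gap outgrows every computable function.

Infinite width does not remove the difficulty if a margin is required. Suppose that an integral of threshold units against a finite signed measure is at least $1$ on $A$ and at most $-1$ on $B$. By [14], a finite sample of its units, suitably weighted, already separates $A$ and $B$. The converse follows by rescaling. The existence of such an infinite network is therefore undecidable too.

One case of the dimension threshold remains open: we have not determined whether almost-everywhere realisability is decidable in $\mathbb R^3$. Our emitter has one class inside a plane and the other on both sides of that plane, and we needed a fourth coordinate to give both classes positive measure. The construction also depends on the curvature of the domain, and it implies nothing about undecidability when $C$ is polyhedral or is the whole of $\mathbb R^n$.
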